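# How Much Of Its Past Must Penalised FTRL Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Penalised FTRL algorithm of Leith and Iosifidis has $O(\sqrt T)$ regret even when only the running sums of the losses are convex, but it re-evaluates every past loss and constraint in every round. We determine what is achievable when only $M$ past rounds can be kept for re-evaluation. For $M$ up to a constant fraction of $T$, the optimal regret in high dimension is $\Theta(T/M^{1/4})$. In dimension $n\ge C\log T$, with affine constraints and polynomially many evaluations per round, it is $T\min\{M^{-1/4},\sqrt{n/M}\}$ up to logarithmic factors. The lower bound allows unlimited computation and unlimited storage of past values and gradients. In particular, every method that evaluates only the current loss has linear regret. Deterministic algorithms incur regret $\Omega(T-M)$.

**Keywords:** FTRL · online optimisation · time-varying constraints · replay · lower bounds

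## 1 Introduction

Follow-The-Regularised-Leader (FTRL) chooses each action by minimising the sum of all past losses and a regulariser. For convex losses the past need not be kept: each loss can be replaced by its tangent at the action played, and the regret remains $O(\sqrt T)$ [14, 21].

Leith and Iosifidis [11] adapt FTRL to losses $f_t$ and time-varying constraints $g_t=(g_t^{(1)},\dots,g_t^{(m)})$. With $\bar g_t=\frac1t\sum_{i\le t}g_i$, their update is
$$
x_{t+1}\in\arg\min_{x\in D}\Big\{R_t(x)+\sum_{i\le t}F_i(x)\Big\},\qquad F_i=f_i+\gamma h_i,\qquad h_i=\sum_{j=1}^m\max\{0,\bar g_i^{(j)}\}. \tag{1}
$$
Under a penalty growth condition, their Theorem 2 gives $O(\sqrt T)$ bounds on
$$
\mathcal R_T=\sum_{t\le T}f_t(x_t)-\min_{x\in\hat X_T^{max}}\sum_{t\le T}f_t(x),\qquad \mathcal V_T=\sum_{t\le T}h_t(x_t),
$$
where $\hat X^{max}_T=\{x\in D:\bar g_t(x)\le0\text{ for all }t\le T\}$.

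Their Condition 1 asks for convexity of the sums $\sum_{i\le t}F_i$ and expressly allows the individual terms to be non-convex. The tangent argument is then unavailable, and (1) consults the whole history at every new point. We ask whether this is necessary, and what is lost when only $M$ of the past rounds can be consulted.

*The Price Of Forgetting.* The answer, up to logarithms, is
$$
T\min\big\{M^{-1/4},\ \sqrt{n/M}\big\}.
$$
One might expect $T/\sqrt M$, since a sample of $M$ rounds estimates the cumulative gradient at a point to that accuracy. However, an adversary can exploit this error in only $T/\sqrt M$ rounds, and the same discarded rounds can conceal a fresh error at each of $K$ successive points. Taking $K$ orthogonal steps of length $1/\sqrt K$ then gives regret $T\sqrt{K/M}$. Time limits $K$ to about $\sqrt M$, and space limits it to about $n$.

## 2 Related Work

That the FTRL analysis uses only the cumulative objective is visible in [14]. Kar et al. [8] exploit this for non-decomposable losses, keeping the full history. For general non-convex losses, Follow-The-Perturbed-Leader has $O(\sqrt T)$ regret given an optimisation oracle over all past losses [4, 19]. Guarantees for methods that use only the current gradient rest on structure in each individual function, such as convexity [18, 21] or hidden convexity [1].

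The closest setting is that of Garber et al. [6] and Sherman et al. [17]. There the total loss is convex and the individual losses are smooth, possibly non-convex, and presented in random order. In [17] the regret is $\tilde O(\sqrt T)$ with memory linear in $T$ and $\tilde O(T^{2/3})$ with memory linear in $n$. Our order is adversarial. To our knowledge, no trade-off between regret and stored rounds has been published for sequences with convex running sums. The memory lower bounds of [5, 13] count bits, which are free in our model.

We borrow several tools. Independent sampling reservoirs appear in [9], subsampled exponential weights in [3], and their implementation for convex losses by a random walk in [15]. Sampling from nearly log-concave densities is studied in [2] under a uniform error bound, which is too strong an assumption for the rate needed here. Hiding random directions from an oracle algorithm is standard, see e.g. [20]. The main new ingredient is the construction in Section 4.5.

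## 3 Preliminaries

### 3.1 Learners With A Buffer

Let $D$ be the Euclidean unit ball in $\mathbb R^n$. The horizon $T$ is known and the sequence of *records* $(f_t,g_t)$ is fixed in advance.

**Condition 1 (Cumulative Convexity).** On $D$:

1. every $f_t$ and $g_t^{(j)}$ is 1-Lipschitz, and $|g_t^{(j)}|\le1$;
2. $\sum_{i\le t}f_i$ and $\bar g_t^{(j)}$ are convex for all $t,j$;
3. $\bar g^{(j)}_t(x^\circ)\le-\eta$ for all $t,j$, for a known $x^\circ\in D$ and $\eta\in(0,1]$.

We do not assume penalty growth. We set $\gamma=2/\eta$, and constants in $O(\cdot)$ depend only on $m$ and $\eta$.

A *query* to a record at $x\in D$ returns the values of its functions at $x$, and their gradients where these exist. In round $t$ an *$(M,Q)$-learner* plays $x_t$, after which record $t$ enters its buffer. It makes at most $Q$ queries to buffered records, and then deletes records until at most $M$ remain. A deleted record can never be queried again. The learner may randomise, may compute without limit, and remembers every answer. Online gradient descent is a $(0,1)$-learner.

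### 3.2 Standard Results

**Lemma 1 (FTRL).** *Let $\psi_t$ be $L_t$-Lipschitz with convex running sums, and let $x^*_{t+1}$ minimise $\Psi_t=\frac\sigma2\|\cdot\|^2+\sum_{i\le t}\psi_i$ over $D$. Then for all $x\in D$,*
$$\sum_t\big(\psi_t(x_t^*)-\psi_t(x)\big)\le\frac\sigma2+\sum_t\frac{L_t^2}{2\sigma}.$$

*Proof.* Put $r=\|x^*_{t+1}-x^*_t\|$. Strong convexity gives $\min\Psi_t-\min\Psi_{t-1}\ge\frac\sigma2r^2+\psi_t(x_t^*)-L_tr\ge\psi_t(x^*_t)-L_t^2/(2\sigma)$. Sum over $t$. ∎

We write $\pi(f)$ for the mean of $f$ under $\pi$. Part (a) of the next lemma is in [10], and parts (b) and (c) are in [12].

**Lemma 2.** *Let $\pi\propto e^{-V}$ be a probability density on $D$ with $V$ convex.*

*(a) If $V$ is $n$-strongly convex and $f$ is 1-Lipschitz, then $\pi\{|f-\pi(f)|>r\}\le2e^{-nr^2/2}$.*

*(b) For every measurable partition $S_1,S_2,S_3$ of $D$, $\ \pi(S_3)\ge\frac12\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$.*

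*(c) A lazy reversible chain with conductance $\varphi$, started from a density at most $W$ times its stationary density, is within $\sqrt W(1-\varphi^2/2)^J$ of stationarity in total variation after $J$ steps.*

## 4 Penalised FTRL With A Buffer

### 4.1 From Penalised Regret To Regret And Violation

For points $\tilde x_t\in D$ define the penalised regret $\mathcal P_T=\sum_tF_t(\tilde x_t)-\min_D\sum_tF_t$. A *reservoir* is a buffer slot that is overwritten by record $t$ with probability $1/t$. After round $t$, independent reservoirs hold independent uniform samples of the first $t$ records. In Sections 4.1–4.3 we assume $1\le M\le T$.

**Lemma 3.** *An $(M,Q)$-learner producing $\tilde x_t$ can be converted into a $(2M,Q+M)$-learner with $\mathbb E\mathcal R_T\le\mathbb E\mathcal P_T+O(T/\sqrt M)$ and $\mathbb E\mathcal V_T=O(T/\sqrt M)$.*

*Proof.* Add $M$ independent reservoirs. Estimate $\bar g_{t-1}(\tilde x_t)$ by their average at $\tilde x_t$, and let $\hat h_t$ be the sum of the positive parts of its coordinates, with $\hat h_1=0$. The reservoirs are independent of $\tilde x_t$, and $|\bar g_t^{(j)}-\bar g_{t-1}^{(j)}|\le2/t$. Hence $e_t=|\hat h_t-h_t(\tilde x_t)|$ has mean at most $m(M^{-1/2}+2/t)$.

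Play $x_t=(1-\alpha)\tilde x_t+\alpha x^\circ$, where $\alpha=\hat h_t/(\eta+\hat h_t)$. By convexity,
$$\bar g^{(j)}_t(x_t)\le(1-\alpha)h_t(\tilde x_t)-\alpha\eta=(1-\alpha)\big(h_t(\tilde x_t)-\hat h_t\big)\le e_t .$$
Also $f_t(x_t)\le f_t(\tilde x_t)+2\alpha\le F_t(\tilde x_t)+\gamma e_t$. Sum over $t$ and use that $F_t=f_t$ on $\hat X_T^{max}$. ∎

### 4.2 Replay In Any Dimension

Restricting the sum in (1) to a sample would destroy its convexity. We instead make one stochastic gradient pass over the buffer in each round. The penalty is not linear in the records, so the pass is applied to a saddle-point form of (1).

**Lemma 4.** *There is an $(M,M)$-learner with $\mathbb E\mathcal P_T=O(T/M^{1/4})$.*

*Proof.* Replace each function $\psi$ in each record by $x\mapsto\mathbb E\,\psi((1-1/T)x+e/T)$, with $e$ uniform in $D$. The new functions are continuously differentiable and satisfy parts 1 and 2 of Condition 1, and $\mathcal P_T$ changes by $O(1)$. One query gives unbiased estimates of their values and gradients, with the same bounds.

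*The leader.* Put $\sigma=T/M^{1/4}$ and
$$
\psi_i(x)=f_i(x)+\max_{y\in[0,\gamma]^m}\Big\{\langle y,\bar g_i(x)\rangle-\frac{\sigma\|y\|^2}{2\sqrt{iT}}\Big\}.
$$
These functions are $(1+m\gamma)$-Lipschitz, have convex running sums, and satisfy $\sum_i\sup_D|F_i-\psi_i|=O(\sigma)$. The points $x_t^*$ of Lemma 1 therefore have penalised regret $O(\sigma+T/\sigma)=O(\sigma)$.

*Approximating the leader.* Fix $t$. On $Z=D\times[0,\gamma]^{mt}$ use the inner product with norm $\|(x,y)\|^2=\|x\|^2+\sum_{i\le t}\|y_i\|^2/\sqrt{iT}$. Let
$$\mathcal L_k(x,y)=f_k(x)+\sum_{i=k}^t\frac{\langle y_i,g_k(x)\rangle}{i},$$
and let $G_k$ be its gradient in this inner product, with the sign of the $y$-part reversed.

The sum $\sum_{k\le t}\mathcal L_k=\sum_{i\le t}(f_i+\langle y_i,\bar g_i\rangle)$ is convex in $x$ and linear in $y$. Add $\frac\sigma2\|x\|^2-\frac\sigma2\sum_i\|y_i\|^2/\sqrt{iT}$, and let $v^*$ be the saddle point of the result. Its $x$-part is $x^*_{t+1}$, and by strong monotonicity
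$$
\Big\langle\sum_{k\le t}G_k(v)+\sigma v,\ v-v^*\Big\rangle\ge\sigma\|v-v^*\|^2\qquad(v\in Z). \tag{2}
$$
One query to record $k$ gives an unbiased estimate $\hat G_k$ of $G_k$, with
$$
\|\hat G_k\|^2\le\Big(1+m\gamma\sum_{i=k}^t\frac1i\Big)^2+m\sum_{i=k}^t\frac{\sqrt{iT}}{i^2}=O\big(\sqrt{T/k}\big).
$$

Let $k_1,\dots,k_M$ be the contents of $M$ independent reservoirs. Starting from $v_1=0$, set
$$v_{j+1}=\Pi_Z\Big(v_j-\frac{t\,\hat G_{k_j}(v_j)+\sigma v_j}{\sigma j}\Big),$$
and let $\tilde x_{t+1}$ be the $x$-part of $v_{M+1}$. Take $\tilde x_1=0$.

Since $\|v\|=O(1)$ on $Z$, the numerator has second moment at most $\Gamma^2=O(T^2)$. The index $k_j$ is independent of $v_j$. So, as in [16], (2) shows that $e_j=\mathbb E\|v_j-v^*\|^2$ satisfies $e_{j+1}\le(1-2/j)e_j+\Gamma^2/(\sigma j)^2$. By induction $e_{j+1}\le\Gamma^2/(\sigma^2j)$. Using $\tilde x_t$ in place of $x_t^*$ thus costs $O(T\cdot\Gamma/(\sigma\sqrt M))=O(\sigma)$ in total. ∎

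### 4.3 Replay In Low Dimension

Now let the constraints be affine. One query then reveals $g_t$, so $h_t$ is known exactly. Suppose $n\le M/2$, and put
$$p=\frac{M}{2T},\qquad\tau=\ell\sqrt{\frac{T}{pn}},$$
where $\ell$ is a sufficiently large multiple of $\log T$. Keep record $t$ when an independent Bernoulli($p$) variable $\xi_t$ equals 1. On $D$ define
$$
\hat F_t=\frac{\xi_t}{p}f_t+\gamma h_t,\qquad\hat\pi_t\propto\exp\Big(-\frac n2\|x\|^2-\frac1\tau\sum_{i\le t}\hat F_i(x)\Big).
$$
The density $\hat\pi_t$ need not be log-concave. It is, however, within a constant factor of a log-concave density outside a set of negligible mass. This gives the following lemma, proved in the Appendix.

**Lemma 5.** *Using $O(T^6)$ queries per round to the kept records, one can generate after each round $t$ a point $\tilde x_{t+1}$ whose law given $\xi$ is at expected total variation distance $O(1/T)$ from $\hat\pi_t$.*

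**Lemma 6.** *For affine constraints there is an $(M,O(T^6))$-learner with $\mathbb E\mathcal P_T=O(T\sqrt{n/M}\log^2T)$.*

*Proof.* The claim is trivial when $n>M/2$. Otherwise use Lemma 5. By Chebyshev's inequality the buffer overflows with probability at most $2/M$. Playing arbitrarily in that event costs $O(T/M)$.

Let $L_t=\xi_t/p+m\gamma$, which is a Lipschitz constant for $\hat F_t$. Hoeffding's lemma gives $\hat\pi_{t-1}(\hat F_t)\le-\tau\log\hat\pi_{t-1}(e^{-\hat F_t/\tau})+L_t^2/(2\tau)$. The logarithmic terms sum to $-\tau\log\hat\pi_0(e^{-\sum_t\hat F_t/\tau})$. For fixed $x\in D$, the set $(1-1/T)x+D/T$ has $\hat\pi_0$-mass at least $e^{-n/2}T^{-n}$. Hence
$$
\sum_t\big(\hat\pi_{t-1}(\hat F_t)-\hat F_t(x)\big)\le\tau n\big(\tfrac12+\log T\big)+\sum_t\Big(\frac{2L_t}T+\frac{L_t^2}{2\tau}\Big).
$$
Take expectations, using that $\xi_t$ is independent of $\hat\pi_{t-1}$ and that $\mathbb EL_t^2=O(1/p)$. With Lemma 5 this bounds the penalised regret by $O(\tau n\log T+T/(p\tau))$, as claimed. ∎

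### 4.4 Main Result: The Optimal Regret For A Buffer Of Size $M$

**Theorem 1.** *Consider sequences satisfying Condition 1.*

*(i) For $2\le M\le T$ there is an $(M,M)$-learner with $\mathbb E\mathcal R_T=O(T/M^{1/4})$ and $\mathbb E\mathcal V_T=O(T/\sqrt M)$.*

*(ii) For $2\le M\le T$ and affine constraints, there is an $(M,O(T^6))$-learner with $\mathbb E\mathcal R_T=O(T\sqrt{n/M}\log^2T)$ and $\mathbb E\mathcal V_T=O(T/\sqrt M)$.*

*(iii) There are absolute constants $c,C>0$ such that the following holds. Let $1\le M+1\le cT$, $Q\ge1$ and $n\ge C\log(2QT)$. For every $(M,Q)$-learner there is a sequence, with all $g^{(j)}_t\equiv-1$, on which*
$$
\mathbb E\mathcal R_T\ge c\,T\min\Big\{\frac1{(M+1)^{1/4}},\ \sqrt{\frac{n}{(M+1)\log(2QT)}}\Big\}.
$$

Parts (i) and (ii) follow from Lemmas 3, 4 and 6, applied with $\lfloor M/2\rfloor$ in place of $M$. Part (iii) is proved next. It matches (i) up to a constant once $n\ge C\sqrt M\log(2QT)$. In such dimensions a buffer holding a small constant fraction of the history leaves regret $\Omega(T^{3/4})$, whereas the full history gives $O(\sqrt T)$.

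### 4.5 Necessity Of The Buffer

We work with $z=(z_0,\dots,z_K)$, where each $z_k\in\mathbb R^B$, and with a secret unit vector $b\in\mathbb R^B$. The constants $C_0,\dots,C_4,\epsilon,R,d,\kappa$ below are absolute. In particular they do not depend on $K$ or $B$.

**One Loss That Carries $K$ Gradients.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. For $\|a\|\le2$ let
$$\beta_a(v,s)=\langle a,v\rangle\,\chi(\|v\|^2+\|s\|^2).$$
Then $|\beta_a|\le4$, and its gradient and Hessian have norm at most some $C_0\ge1$, whatever the dimensions of $v$ and $s$. Put
$$C_1=12C_0,\qquad H(v)=C_1\big(\sqrt{1+\|v\|^2}-1\big),\qquad\epsilon=\frac1{4C_1+2}.$$
The function $H$ is convex, $C_1(\|v\|-1)\le H(v)\le C_1\|v\|$, and $\nabla^2H(v)\succeq C_0I$ for $\|v\|\le2$.

Fix a smooth even $\omega:\mathbb R\to[0,2]$ equal to 2 on $[0,1-\epsilon]$ and to 0 on $[1-\epsilon/2,\infty)$. For $R\ge2/\epsilon$ define the gates $s_0=\omega(\langle b,z_0\rangle/R)$ and $s_j=\omega(\|z_j\|/R)$ for $j\ge1$. For $a=(a_1,\dots,a_K)$ with all $\|a_k\|\le2$, let
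$$P_a(z)=\sum_{k=1}^K\beta_{a_k}\big(z_k,(s_0,\dots,s_{k-1})\big).$$
This is linear in $a$. Its $k$th term is supported where
$$
\|z_k\|\le2,\qquad|\langle b,z_0\rangle|\ge(1-\epsilon)R,\qquad\|z_j\|\ge(1-\epsilon)R\quad(1\le j<k). \tag{3}
$$
These closed sets are disjoint, so $|P_a|\le4$ and $P_a$ has an absolute Lipschitz constant.

Each gate depends on a single block and has gradient $O(1/R)$ and Hessian $O(1/R^2)$. By the chain rule, the second derivative of the $k$th term in a direction $e$ is at most $C_0\|e_k\|^2+C_2\|e\|^2/R^2$, with $C_2$ independent of $R$. Therefore
$$
\Lambda-P_a\ \text{ is convex},\qquad\text{where }\ \Lambda(z)=\sum_{k=1}^KH(z_k)+\frac{C_2\|z\|^2}{R^2}\ \ge 0. \tag{4}
$$

Now put
$$d=(C_1+\tfrac12)\big((1-\epsilon)R-1\big)-4=C_1R+\tfrac R4-C_1-\tfrac92 .$$
Fix $R$ so large that $d\ge C_1R+2C_2+C_1+1$, and let $\kappa=1/(4R)$.

**Losses That Exploit A Forgotten Gradient.** Let $w=(w_1,\dots,w_K)$ with $\frac12\le\|w_k\|\le2$. Write $\hat w_k=w_k/\|w_k\|$ and $u=R(b,\hat w_1,\dots,\hat w_K)$. A learner that does not know $w_k$ will be confined to the open set
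$$O_k=\{z:\|z_k\|<\tfrac14\}\cup\{z:\langle\hat w_k,z_k\rangle<\kappa\|z_k\|\}.$$

**Lemma 7.** *There are functions $\Delta_1,\dots,\Delta_K$, with an absolute Lipschitz constant, such that:*

*(a) $\Lambda-P_w+\Delta_1+\dots+\Delta_k$ is convex for every $k$;*

*(b) $\Delta_k$ is determined by $b,w_1,\dots,w_k$;*

*(c) on $O_k$ we have $\Delta_k\ge-C_1$, and $\Delta_k$ equals a function $\Delta_k^\circ$ determined by $b,w_1,\dots,w_{k-1}$;*

*(d) $\big(\Lambda-P_w+\sum_k\Delta_k\big)(u)\le-(C_1+1)K$.*

*Proof.* Let
$$\nu_k(v)=\max\Big\{\tfrac14,\ \max\{\langle e,v\rangle:\|e\|\le1,\ \langle e,\hat w_k\rangle\le\kappa\}\Big\}.$$
This function is convex and 1-Lipschitz, and $\nu_k(u_k)=\frac14$. It is at least the distance from $v$ to the ray $\mathbb R_+w_k$. On $O_k$ we have $\nu_k(z_k)=\max\{\frac14,\|z_k\|\}$.

Write $z_{<k}=(z_0,\dots,z_{k-1})$, and let $P^k_w$ be the sum of the first $k$ terms of $P_w$. Define
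$$\rho_k=\nu_k(z_k)+\|z_{<k}-u_{<k}\|,\qquad\theta_k=d(4\rho_k-2)\ \ge-d,$$
$$E_k=P^k_w-\langle w_k,z_k\rangle-H(z_k),\qquad U_k=\max\{\theta_k,E_k\}.$$
Thus $U_k$ is a function of $z_{\le k}$, determined by $b,w_1,\dots,w_k$, with an absolute Lipschitz constant $C_3$. We have $U_k=\theta_k$ in each of two cases.

- If $\rho_k\ge1$, then $E_k\le4+C_1\le2d\le\theta_k$.
- If $\rho_k<1$ and $\|z_k\|\ge(1-\epsilon)R$, then $z_k$ is within distance 1 of the ray, so $\langle\hat w_k,z_k\rangle\ge\|z_k\|-1$. Hence $E_k\le4-(C_1+\frac12)(\|z_k\|-1)\le-d\le\theta_k$.

The second case gives $U_k(u)=-d$. Both estimates remain valid with $P_w$ in place of $P_w^k$, and outside these two cases $P_w=P_w^k$ by (3). So that replacement leaves $U_k$ unchanged, and
$$
\Lambda-P_w+U_k=\max\big\{\Lambda-P_w+\theta_k,\ \ \Lambda-H(z_k)-\langle w_k,z_k\rangle\big\}. \tag{5}
$$
By (4), this is a maximum of two convex functions.

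Next let $z\in O_k$ with $\rho_k<1$. Then $\|z_k\|<1$, and $\|z_j-u_j\|<1$ for $j<k$, so $s_0=\dots=s_{k-1}=0$. Thus $P^k_w(z)=\langle w_k,z_k\rangle$ and $E_k=-H(z_k)\ge-C_1$. Combining this with the first case above,
$$
U_k=\max\{\theta_k,-H(z_k)\}\ge-C_1\quad\text{on }O_k. \tag{6}
$$
On $O_k$ this expression does not involve $w_k$.

Finally let $W_k=-d+C_3\|z_{\le k}-u_{\le k}\|$. This is convex and $W_k\ge U_k$, with equality at $u$. Set
$$\Delta_1=U_1,\qquad\Delta_k=U_k+(W_{k-1}-U_{k-1})\quad(k\ge2).$$
Then $\sum_{j\le k}\Delta_j=U_k+\sum_{j<k}W_j$, so (5) gives (a). Part (b) is clear, and (6) gives (c). For (d), use $P_w(u)=0$, $\Lambda(u)\le K(C_1R+2C_2)$, $\Delta_k(u)=-d$ and the choice of $R$. ∎

**Proof of Theorem 1(iii).** Let $B=\lceil C'\log(2QT)\rceil$ for a large absolute constant $C'$, and put
$$q=\Big\lceil\frac{8\sqrt{M+1}}\kappa\Big\rceil,\qquad r=\Big\lfloor\frac T{3q^2}\Big\rfloor,\qquad K=\min\Big\{q,\Big\lfloor\frac nB\Big\rfloor-1\Big\}.$$
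For suitable $c$ and $C$ the hypotheses give $r,K\ge1$.

Split the first $(K+1)B$ coordinates of $x$ into blocks $x^{(0)},\dots,x^{(K)}$. Set $z_0=2Rx^{(0)}$, and $z_k=2R\sqrt Kx^{(k)}$ for $k\ge1$. Then $u$ is the image of a point of norm $1/\sqrt2$. As functions of $x\in D$, the $P_a$ and $\Delta_k$ are $C_4\sqrt K$-Lipschitz and $\Lambda$ is $C_4K$-Lipschitz. Let $A=rq/(C_4\sqrt K)$.

*The sequence.* Draw $b$ uniformly from the sphere. Independently draw $a^i_k\sim N(0,I_B/B)$ for $i\le q^2$ and $k\le K$, and let $w_k=\frac1q\sum_ia_k^i$. The losses come in three phases.

1. Use $A\Lambda/(rq^2)$ for $rq^2$ rounds.
2. For $i=1,\dots,q^2$, use $-AP_{a^i}/(rq)$ for $r$ rounds. Call these rounds *group $i$*.
3. For $k=1,\dots,K$, use $A\Delta_k/(rq)$ for $rq$ rounds. Call these rounds *stage $k$*.

This takes at most $3rq^2\le T$ rounds. The remaining losses are zero.

Let $\mathcal G$ be the event that every $a_k^i$ and every partial sum $\frac1q\sum_{i\le j}a_k^i$ has norm at most 2, and that every $\|w_k\|\ge\frac12$. On $\mathcal G$ all losses are 1-Lipschitz. The running sums in phase 2 have the form $A(\Lambda-P_a)$ with all $\|a_k\|\le2$, and they end at $A(\Lambda-P_w)$. Those in phase 3 interpolate linearly between the convex functions of Lemma 7(a), scaled by $A$. So Condition 1 holds on $\mathcal G$.

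*An ideal run.* Fix the learner's random bits. Consider a run in which queries are answered truthfully, with two exceptions:

- during phase 2, the losses of phase 2 are answered as the zero function;
- during stage $k$, the losses of stage $k$ are answered using $\Delta_k^\circ$ in place of $\Delta_k$.

By a *point* we mean an action or a query location in this run.

Up to the end of phase 2, the run does not depend on $b$ or on the $a^i_k$. So the set $I$ of groups that have a record in the buffer at that time is fixed, and $|I|\le M$. Each point of phase 2 satisfies $|\langle b,x^{(0)}\rangle|<\frac14$, except with probability $2e^{-B/32}$. By (3), every $P_a$ then vanishes near that point.

Write $w_k=w_k'+w_k''$, where $w'_k=\frac1q\sum_{i\in I}a_k^i$. Except with probability $e^{-\Omega(B)}$, we have $\|w_k'\|\le2\sqrt M/q\le\kappa/4$. By Lemma 7(b) and (c), each point of stage $k$ is a function of $b$, $(a^i)_{i\in I}$ and $w_1,\dots,w_{k-1}$. It is therefore independent of $w_k''$, which is a centred Gaussian vector with covariance at most $I_B/B$. If $z_k\ne0$, it follows that $\langle w_k'',z_k\rangle<\kappa\|z_k\|/4$ except with probability $e^{-B\kappa^2/32}$. Together with $\|w_k\|\ge\frac12$, these bounds place the point in $O_k$. Points with $z_k=0$ lie in $O_k$ by definition.

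By Gaussian norm concentration and a union bound, $\mathcal G$ and all these events hold except with probability $\varepsilon=O(QT^2)e^{-\Omega(B)}$. When they hold, the ideal and true functions agree near every query. By induction on the queries, the true run then coincides with the ideal run.

*The regret.* On this event the learner's loss is non-negative in phase 1, zero in phase 2, and at least $-AC_1K$ in phase 3. By Lemma 7(d), $\mathcal R_T\ge AK\ge1/C_4$. On the rest of $\mathcal G$ we still have $\mathcal R_T\ge-2T$. Taking $C'$ large makes $\varepsilon T$ smaller than any given constant, so
$$
\mathbb E[\mathcal R_T\mid\mathcal G]\ \ge\ \frac{AK}2\ =\ \frac{rq\sqrt K}{2C_4}\ \ge\ \frac{T\sqrt K}{12\,C_4\,q}.
$$
Average over the learner's random bits. Some fixed sequence in $\mathcal G$ then has at least this expected regret. Since $K\ge\min\{q,n/(3B)\}$ and $q=\Theta(\sqrt{M+1})$, the theorem follows. ∎

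The proof uses only that a query depends on a function near the query point. It therefore also covers queries for higher derivatives. Some relation between $n$ and $Q$ is unavoidable, since $T^{O(n)}$ queries tabulate a record to accuracy $1/T$.

### 4.6 Necessity Of Randomisation

**Theorem 2.** *Let $Q\ge1$, $n\ge C\log(2QT)$ and $M\le T-3$. Every deterministic $(M,Q)$-learner has $\mathcal R_T=\Omega(T-M)$ on some sequence satisfying Condition 1.*

*Proof.* Use the construction above with $q=K=1$ and $r=\lfloor(T-M)/3\rfloor$, but let phase 2 last $M+r$ rounds. Simulate the learner on phase 1 followed by $M+r$ zero losses. By the end it has deleted at least $r$ of those $M+r$ records. Place the single group in $r$ such rounds, and use zero losses in the others. The ideal run agrees with the simulation through phase 2, so $I=\emptyset$ and $w_1'=0$. The rest of the proof is unchanged and gives regret at least $r/(2C_4)$. ∎

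This is tight up to the usual $\sqrt T$ term. For the first $M$ rounds, keep everything and follow Lemma 1 with $\psi_t=F_t$ and $\sigma=\sqrt T$. Each convex minimisation needs only polynomially many value queries [7]. Apply the mixing step of Lemma 3 with $\hat h_t=h_{t-1}(\tilde x_t)$, and play $x^\circ$ after round $M$. The regret is $O(\sqrt T+T-M)$ and the violation is $O(\log T)$.

## 5 Summary and Conclusions

When only the running sums are convex, Penalised FTRL depends on its access to the past. With a buffer of $M\le cT$ rounds, the optimal regret in high dimension is $\Theta(T/M^{1/4})$. Below dimension about $\sqrt M$ it improves to $T\sqrt{n/M}$, up to logarithms.

Three matters remain open: those logarithms, the low-dimensional upper bound for non-affine constraints, and the randomised rate for $cT<M<T$. Our lower bounds use non-convex individual losses, as Condition 1 of [11] permits. They do not decide the primal-dual conjecture of [11] for individually convex losses.

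## References

1. Barakat, A., Kontogiannis, A., Pollatos, V., Panageas, I., Varvitsiotis, A.: Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373 (2026)
2. Belloni, A., Liang, T., Narayanan, H., Rakhlin, A.: Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In: COLT (2015)
3. Cesa-Bianchi, N., Lugosi, G., Stoltz, G.: Minimizing regret with label efficient prediction. IEEE Trans. Information Theory **51**(6) (2005)
4. Charikar, M., Pabbaraju, C., Tewari, A.: From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948 (2026)
5. Chen, X., Papadimitriou, C., Peng, B.: Memory bounds for continual learning. In: FOCS (2022)
6. Garber, D., Korcia, G., Levy, K.: Online convex optimization in the random order model. In: ICML (2020)
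7. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
8. Kar, P., Narasimhan, H., Jain, P.: Online and stochastic gradient methods for non-decomposable loss functions. In: NIPS (2014)
9. Kar, P., Sriperumbudur, B., Jain, P., Karnick, H.: On the generalization ability of online learning algorithms for pairwise loss functions. In: ICML (2013)
10. Ledoux, M.: The Concentration of Measure Phenomenon. AMS (2001)
11. Leith, D.J., Iosifidis, G.: Penalised FTRL with time-varying constraints. arXiv:2204.02197 (2022)
12. Lovász, L., Simonovits, M.: Random walks in a convex body and an improved volume algorithm. Random Structures & Algorithms **4**(4) (1993)
13. Marsden, A., Sharan, V., Sidford, A., Valiant, G.: Efficient convex optimization requires superlinear memory. In: COLT (2022)
14. McMahan, H.B.: A survey of algorithms and analysis for adaptive online learning. JMLR **18** (2017)
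15. Narayanan, H., Rakhlin, A.: Random walk approach to regret minimization. In: NIPS (2010)
16. Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization **19**(4) (2009)
17. Sherman, U., Koren, T., Mansour, Y.: Optimal rates for random order online optimization. In: NeurIPS (2021)
18. Sinha, A., Vaze, R.: Optimal algorithms for online convex optimization with adversarial constraints. In: NeurIPS (2024)
19. Suggala, A.S., Netrapalli, P.: Online non-convex learning: Following the perturbed leader is optimal. In: ALT (2020)
20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
21. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)

## Appendix A: Proofs

### Proof of Lemma 5

*Comparison with a log-concave density.* Let $\pi_t\propto\exp(-\frac n2\|x\|^2-\frac1\tau\sum_{i\le t}F_i)$ on $D$. This density does not depend on $\xi$, and Lemma 2(a) and (b) apply to it. With $\tilde f_i=f_i-\pi_t(f_i)$,
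$$\hat\pi_t\propto\pi_te^{-Y},\qquad Y=\frac1{p\tau}\sum_{i\le t}(\xi_i-p)\tilde f_i .$$
We have $\mathbb Ee^{s(\xi_i-p)}\le e^{ps^2}$ for $|s|\le1$. Also $|\tilde f_i|\le2$ and $\ell/(p\tau)=\sqrt{n/(pT)}\le1$. So at each $x$, by Jensen's inequality,
$$\mathbb E\,e^{\pm\ell Y(x)/2}\le\exp\Big(\frac n{4T}\sum_{i\le t}\tilde f_i(x)^2\Big)\le\frac1t\sum_{i\le t}e^{n\tilde f_i(x)^2/4}.$$
By Lemma 2(a), the right side has $\pi_t$-mean at most 3. Hence $\zeta_t=\pi_t(e^{|Y|}\mathbf 1_{|Y|>1})$ satisfies $\mathbb E\zeta_t\le6e^{1-\ell/2}$.

Let $\pi_t'\propto\pi_te^{-Y'}$, where $Y'$ is $Y$ clipped to $[-1,1]$. Then $\pi_t'/\pi_t\in[e^{-2},e^2]$, and $\pi_t'$ is within $O(\zeta_t)$ of $\hat\pi_t$ in total variation. Since $\tau\ge1$, we also have $\pi'_{t-1}/\pi'_t=O(1)$.

*The walk.* The function $\log\pi_t$ is $O(T)$-Lipschitz. Choose $\delta=\Theta(1/T)$, with $\delta\le1/(4n)$, so that $\log\pi_t$ changes by at most 1 over distance $\delta$. We use the lazy Metropolis walk that proposes a uniform point of the ball of radius $\delta$ about the current point, and rejects proposals outside $D$.

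First take the target to be $\pi_t'$. Proposals in $D$ are then accepted with probability at least $e^{-3}$. A $\delta$-ball centred in $D$ has at least a fraction $\frac12-\frac12\delta\sqrt n\ge\frac38$ of its volume in $D$. Moving its centre by at most $\delta/(8n)$ loses at most $\frac18$ of its volume. So the transition laws from two points this close have common mass at least $c_1=e^{-3}/8$.

Given $S\subset D$, let $S_1\subset S$ and $S_2\subset D\setminus S$ consist of the points from which the walk changes side with probability less than $c_1/2$. Then $\operatorname{dist}(S_1,S_2)\ge\delta/(8n)$. The remaining set $S_3$ satisfies
$$\pi_t'(S_3)=\Omega(\delta/n)\min\{\pi'_t(S),\pi'_t(D\setminus S)\}.$$
This is immediate if $S_1$ or $S_2$ has less than half the mass of its side, and otherwise it follows from Lemma 2(b). By reversibility, the flow out of $S$ is at least $c_1\pi_t'(S_3)/4$. The conductance is therefore $\Omega(\delta/n)$. By Lemma 2(c), $J=O(n^2T^2\log T)$ steps take $\pi'_{t-1}$ to within $T^{-2}$ of $\pi_t'$.

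*The sampler.* Draw $\tilde x_1$ from $\hat\pi_0=\pi_0'$, which needs no queries. After round $t$, obtain $\tilde x_{t+1}$ by running $J$ steps from $\tilde x_t$ with target $\hat\pi_t$. This takes $O(TJ)=O(T^6)$ queries.

Fix $\xi$, and couple the walks with targets $\hat\pi_t$ and $\pi'_t$, both started from $\pi'_{t-1}$. They agree until a state or a proposal falls in $\{x\in D:|Y|>1\}$. In the walk with target $\pi_t'$, every state and proposal has density $O(\pi_t)$ on $D$. So the walks separate with probability $O(J\zeta_t)$.

By induction on $t$, the law of $\tilde x_{t+1}$ is within $\sum_{i\le t}(T^{-2}+O(J\zeta_i))$ of $\pi_t'$, and within a further $O(\zeta_t)$ of $\hat\pi_t$. The expectation of this distance is $O(1/T)$ when $\ell$ is a sufficiently large multiple of $\log T$. ∎
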